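# On the Evaluation Complexity of Global Optimization under an Attraction Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-based methods such as the electromagnetism-like method rest on the belief that a step toward the right point improves the objective. We determine how much this belief is worth. Let $f$ be a bounded measurable function on a convex body in $\mathbb R^n$. Suppose that moving any point a fraction between $\delta$ and $2\delta$ of the way to one unknown point reduces its optimality gap by the factor $e^{-\gamma\delta}$, until the gap reaches $\varepsilon$. Shorter steps need not help, so $f$ may be discontinuous and have exponentially many local minima. We give a population-based method that uses only comparisons and finds an $\varepsilon$-optimal point with high probability after

$$(n\Lambda/\delta)^{O(1)}\exp\big(O(n\delta\Lambda\log(\Lambda/\delta))\big)$$

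evaluations, where $\Lambda=\max\{1,\ 2\log n,\ \gamma^{-1}\log((\sup f-\inf f)/\varepsilon)\}$. On the cube, with $\gamma=1/2$, range at most $2n$ and $\varepsilon<\delta/22$, every method needs $\exp(\Omega(n\delta))$ evaluations. In that setting the exponent of the complexity is therefore $n\delta$, up to logarithmic factors. Only evaluations are counted; the internal work of the method is exponential in $n$.

**Key words:** stochastic search method, population-based algorithm, evaluation complexity, star-convex function, convergence with probability one

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t. } x\in S, \tag{1}$$

where $S\subset\mathbb R^n$ is a known convex body and $f$ is a measurable function available only through evaluation.

Many stochastic methods for (1) move sample points toward members of a population. One example is the electromagnetism-like method (EM) of Birbil and Fang [3]. Birbil, Fang and Sheu [4] added a *perturbed point* to EM and studied convergence with probability one. As in Rudolph's framework [14], their argument is that every iteration has some chance of reaching the target. Their bound on this chance is exponentially small in $n$, and the argument would be the same if attraction and repulsion were exchanged. It leaves open whether attraction is of any use.

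This paper answers the question in the following form. Suppose that attraction works, in the sense that a step of relative length about $\delta$ toward one unknown point always improves $f$ proportionally. How many evaluations does (1) then require?

Two neighboring cases are understood. If steps of *every* length give proportional improvement, then $f$ is star-convex. Lee and Valiant [11] minimize such functions in polynomial time, but these functions are monotone along every ray from the optimum. If $f$ is within $\varepsilon/n$ of a *convex* function, simulated annealing is polynomial, as shown by Belloni, Liang, Narayanan and Rakhlin [2]. Their analysis rests on log-concavity, and its bounds grow exponentially for larger errors. Risteski and Li [13] give lower bounds for that problem.

For multimodal functions outside these classes, the bounds for partitioning methods contain factors exponential in $n$ [12], and the recent linear convergence theory of evolution strategies is local [9]. We know of no subexponential bound for a function that is, say, within relative error $n^{-1/2}$ of a star-convex function.

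We show that the complexity is governed by the product $n\delta$. Under the attraction condition of Section 2, with its logarithmic parameter $\Lambda$, Theorem 1 gives the upper bound stated in the abstract. Theorem 2 gives a lower bound of order $e^{n\delta/44}$ on the cube, for $\varepsilon<\delta/22$ and $\Lambda\ge 2\log(2n/\varepsilon)$. For example, if $\delta=n^{-a}$ with $0<a<1$, and such a $\Lambda$ is $O(\log n)$, the optimal number of evaluations is

$$\exp\big(n^{1-a+o(1)}\big).$$

The upper bound is the main result. It is attained by a new method, which keeps the charged population and the perturbed point of [4]. It is not a statement about EM itself.

Some ingredients come from other work. Bubeck, Eldan and Lee [5] compare a step toward one candidate with a distribution that is stationary under steps toward random candidates. They control the variance of this comparison by convexity and by steps of order at most $1/n$. Neither is available here. Instead we choose the charges by minimizing a penalized entropy, which can be seen as an entropic form of outlier removal [8]. That relative entropy governs the cost of importance sampling is shown in [6]. The lower bound adapts the hidden-cone idea of [13].

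Section 2 states the attraction condition and Section 3 describes the method. The proofs are in Section 4, and Section 5 concludes.

## 2. The Attraction Mechanism

### 2.1. THE ATTRACTION CONDITION

An attraction step of relative length $t$ toward $y$ is the map

$$A_y^t(x)=(1-t)x+ty .$$

Let $f^*=\inf_S f$ and $g=f-f^*$. The set of $\varepsilon$-optimal points is $B_\varepsilon^*=\{x\in S: g(x)\le\varepsilon\}$.

**DEFINITION.** Let $\varepsilon>0$, $0<\delta\le 1/2$ and $\Lambda\ge1$. A bounded measurable function $f$ belongs to $\mathcal F_\varepsilon(\delta,\Lambda)$ if there are $y^*\in S$ and $\gamma>0$ such that $g\le\varepsilon e^{\gamma\Lambda}$ on $S$ and

$$g\big(A_{y^*}^t(x)\big)\le\max\{\varepsilon,\ e^{-\gamma\delta}g(x)\}\qquad\text{for all } x\in S,\ \ \delta\le t\le2\delta. \tag{2}$$

Condition (2) allows $f$ to oscillate along each ray from $y^*$, and it imposes no relation between different rays.

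By (2), $\lceil\Lambda/\delta\rceil$ steps of length $\delta$ map $S$ into $B^*_\varepsilon$. Hence blind search succeeds after $e^{O(n\Lambda)}$ evaluations. Our method multiplies this exponent by $O(\delta\log(\Lambda/\delta))$.

### 2.2. APPROXIMATELY STAR-CONVEX FUNCTIONS

Let $g_0\ge0$ be star-convex about $x^*$, that is, $g_0(A_{x^*}^t(x))\le(1-t)g_0(x)$ for $0\le t\le1$. Every convex function with minimum value zero is of this kind. Let $f$ be any bounded measurable function with

$$|f-g_0|\le\frac{\delta}{10}\max\{g_0,\varepsilon/2\}. \tag{3}$$

This allows both additive and relative errors. We claim that $f\in\mathcal F_\varepsilon(\delta,\Lambda)$ whenever $\Lambda\ge\max\{1,2\log(\sup g/\varepsilon)\}$.

Indeed, $|f^*|\le\delta\varepsilon/20$, so $|g-g_0|\le(\delta/5)\max\{g_0,\varepsilon/2\}$. Put $x'=A^t_{x^*}(x)$ with $t\ge\delta$. If $g_0(x')\le\varepsilon/2$, then $g(x')\le\varepsilon$. Otherwise $g_0(x)>\varepsilon/2$ as well, and

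$$g(x')\le\frac{1+\delta/5}{1-\delta/5}\,(1-\delta)\,g(x)\le e^{-\delta/2}g(x).$$

Thus (2) holds with $\gamma=1/2$.

## 3. The Method

Let $Q=[-1,1]^n$. After an affine change of variables we assume that

$$Q\subset S\subset\theta Q .$$

For a box, $\theta=1$. For any convex body, John's theorem [1] allows $\theta=n^{3/2}$.

The inputs are integers $m\ge1$ and $K\ge\max\{40,\log\theta\}$, and a failure probability $\alpha\le1/2$. We set

$$J=mK,\qquad \eta=\frac2J,\qquad R=\lceil\log_2J\rceil,\qquad \ell=\Big\lfloor\frac m{2R}\Big\rfloor+1,$$

$$\rho=\frac{m2^{-K}}{R},\qquad \Gamma=3nK,\qquad M=R^2\exp\Big(\frac{20\Gamma}{\ell}+4\Big).$$

The population consists of candidates for $y^*$, which are not themselves evaluated. The initial population $P_0$ is a maximal subset of $S$ whose points are more than $r=\eta\rho/n$ apart in the maximum norm. Every point of $S$ is then within $r$ of a member. Finally, put

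$$T=\lfloor\eta^{-1}\log|P_0|\rfloor+1,\qquad N=\big\lceil2M^2\eta^{-2}\log(2T|P_0|/\alpha)\big\rceil .$$

### 3.1. MOTIVATION

Suppose that a point has been attracted many times by random members of the population. One more such step hardly changes its distribution, so the average member produces no improvement. The point $y^*$ does produce an improvement. A noticeable part of the population can therefore be told apart from $y^*$.

The difficulty is to measure the effects of exponentially many members from one common sample. This is possible if the end point of a step reveals little about the member that caused it. With equal charges this can fail. If most members lie in a tiny cluster and a few are scattered, a step toward a scattered member ends where no other step would. The charges defined below prevent this.

### 3.2. THE PERTURBED POINT

Let $q$ be a probability vector on the current population $P$. We call $q(y)$ the *charge* of $y$. Below, all vectors denoted by $Y$ have law $q$, all vectors denoted by $Z$ are uniform on $Q$, and all are independent.

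The perturbed point starts from $X_{-m}=(Z_1+\dots+Z_{2R})/(2R)$ and makes $K+1$ blocks of $m$ steps. For $j=(b-1)m+i$, with $0\le b\le K$ and $1\le i\le m$, let

$$t_j=\frac1{m+i},\qquad X_j=A^{t_j}_{Y_j}(X_{j-1}). \tag{4}$$

Now choose $j$ uniformly from $\{1,\dots,J\}$ and define three distributions on $S$:

- $\mu$ is the law of $X_{j-1}$;
- $\mu_y$ is the law of $A_y^{t_j}(X_{j-1})$, for $y\in S$;
- $\nu$ is the law of $A^{t_j}_{(Y'+Y'')/2}(X_{j-1})$.

All three have densities. If $q(y)>0$, then $\mu_y\le q(y)^{-2}\nu$, and we put

$$w_y=\min\{M,\ d\mu_y/d\nu\}.$$

### 3.3. THE CHARGES

Let $h$ denote differential entropy, and define

$$V_i=\rho Z+Y_1+\dots+Y_i,\qquad H(q)=h(V_\ell)-h(V_0),\qquad \chi(q)=|P|\sum_{y\in P}q(y)^2 .$$

The charges are chosen as a minimizer of

$$H(q)+\Gamma\chi(q) \tag{5}$$

over the probability vectors on $P$. This function is continuous, so a minimizer exists. Finding it requires no evaluation of $f$.

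**ALGORITHM 1.** Attract$(m,K,\alpha)$

1. Set $P\leftarrow P_0$.
2. Repeat the following $T$ times, stopping early if $P$ is empty.
   - Compute the charges $q$ from (5).
   - Draw independent points $\xi_1,\dots,\xi_N$ from $\mu$ and $\zeta_1,\dots,\zeta_N$ from $\nu$, and evaluate them.
   - For every $y$ with $q(y)>0$, compute
   $$\widehat\Phi(y)=\frac1N\sum_{k=1}^Nw_y(\zeta_k)\,\operatorname{sgn}\big(f(\xi_k)-f(\zeta_k)\big).$$
   - Remove from $P$ every such $y$ with $\widehat\Phi(y)<10\eta$.
3. Return the best point evaluated.

All evaluated points are feasible, and only the order of their values is used.

## 4. Convergence Results

### 4.1. NOTATION

We write $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. We use two standard facts [7]. First, the entropy of a density is at most the logarithm of the volume of its support. Second, if $Y_1,\dots,Y_\ell$ are independent, then

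$$\sum_{i=1}^\ell I(Y_i;V)\le I(Y_1,\dots,Y_\ell;V). \tag{6}$$

The unit mass at $a$ is denoted by $\tau_a$, convolution by $*$, and the law of $V_{\ell-1}$ by $\sigma$. A measure $\pi'$ is a *part* of $\pi$ if $0\le\pi'\le\pi$. Inequalities between measures are preserved by convolution, by taking images and by averaging.

We record two estimates. Since $R\le m+K$, we have $R/m\le K+1$. Consequently

$$\frac{\ell}{\rho}\le2^K\Big(\frac12+\frac Rm\Big)\le4^K .$$

The vector $V_\ell$ lies in $(\rho+\ell\theta)Q$, and $\log(2\theta4^K)\le3K$. Therefore, for every $q$,

$$0\le I(Y_1,\dots,Y_\ell;V_\ell)=H(q)\le n\log(1+\ell\theta/\rho)\le\Gamma. \tag{7}$$

A comparison of volumes gives $|P_0|\le(1+2\theta/r)^n$, and hence

$$\log|P_0|\le n\big(3K+\log(nJ)\big). \tag{8}$$

### 4.2. CONVERGENCE PROOF

By (6) and (7), the sum $V_\ell$ carries information at most $\Gamma/\ell$ about each summand, on average over its values. The first lemma shows that the charges turn this average into a bound for *every* charged member, while remaining spread over the population.

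**LEMMA 1.** *Let $q$ minimize (5). If $q(y)>0$, then*

$$q(y)\le\frac5{2|P|}\qquad\text{and}\qquad D(\tau_y*\sigma\,\|\,q*\sigma)\le\frac{5\Gamma}{\ell}.$$

*Proof.* The uniform vector has $\chi=1$. Comparing $q$ with it and using (7) gives $\chi(q)\le2$.

Let $c$ and $c_y$ be the densities of $q*\sigma$ and $\tau_y*\sigma$. Put

$$D_y=D(c_y\|c),\qquad I_0=h(V_\ell)-h(V_{\ell-1})=I(Y_\ell;V_\ell).$$

By symmetry, (6) and (7) give $\ell I_0\le\Gamma$.

The vector $q_s=q+s(\tau_y-q)$ is a probability vector with the same support as $q$ for all small $s$ of either sign. The corresponding density of $V_\ell$ is a step function on a fixed finite partition. Its values are polynomials in $s$, and its support does not depend on $s$. Its derivative at $s=0$ is $\ell(c_y-c)$. Since $h(c_y)=h(V_{\ell-1})$,

$$\frac{d}{ds}H(q_s)\Big|_{s=0}=-\ell\int(c_y-c)\log c=\ell\,(D_y-I_0).$$

The derivative of $\chi(q_s)$ at zero is $2(|P|q(y)-\chi(q))$. The derivative of (5) vanishes, so

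$$\ell D_y+2\Gamma|P|\,q(y)=\ell I_0+2\Gamma\chi(q)\le5\Gamma .$$

Both terms on the left are nonnegative, which proves the two bounds. □

The step lengths in (4) are designed so that the perturbed point contains many independent copies of $V_{\ell-1}$.

**LEMMA 2.** *For each $1\le j\le J$ there are a number $\lambda_j>0$ and a probability measure $\pi_j$ such that, for every $a\in S$, the vector $\lambda_jA_a^{t_j}(X_{j-1})$ has the law*

$$\tau_{2a}*\sigma^{*2R}*\pi_j. \tag{9}$$

*Proof.* Let $j=(b-1)m+i$ as in (4), so that $b\ge1$. Let $\Sigma_k$ be the sum of the $m$ attracting members in block $k$. Within block $b$, recursion (4) reads

$$(m+i)X_j=(m+i-1)X_{j-1}+Y_j .$$

It follows that $X_{km}=X_{(k-1)m}/2+\Sigma_k/(2m)$. With $\lambda_j=2(m+i)$ we obtain

$$\lambda_jA_a^{t_j}(X_{j-1})=2a+\Sigma_{b-1}+2^{K-b}\rho\sum_{k=1}^{2R}Z_k+\sum_{k=0}^{b-2}2^{k-b+1}\Sigma_k+2\sum_{k=1}^{i-1}Y_{(b-1)m+k}.$$

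The cube $2^{K-b}Q$ is tiled by translates of $Q$. Hence $2^{K-b}Z_k$ has the law of a uniform point of $Q$ plus an independent discrete vector. Moreover, $\Sigma_{b-1}$ has $m\ge2R(\ell-1)$ summands.

We can thus form $2R$ disjoint groups, each made of one uniform point of $\rho Q$ and $\ell-1$ summands of $\Sigma_{b-1}$. The group sums are independent with law $\sigma$. The sum of the remaining random terms is independent of them and does not involve $a$. We take $\pi_j$ to be its law. □

On its own, Lemma 1 bounds a likelihood ratio only outside an event of constant probability. The independent copies reduce this probability to $\eta$.

**LEMMA 3.** *Let $u$ be measurable with $|u|\le1$.*

*(i) If $q(y)>0$, then $\left|\int u\,w_y\,d\nu-\int u\,d\mu_y\right|\le\eta$.*

*(ii) If $y,y'\in S$ and $\|y-y'\|_\infty\le r$, then $\left|\int u\,d\mu_y-\int u\,d\mu_{y'}\right|\le2\eta$.*

*Proof.* We prove (i) in three steps.

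*Step 1.* Keep the notation of Lemma 1. Since $s\log(1/s)\le1$ on $(0,1]$,

$$\int c_y\log^+(c_y/c)\le D_y+1\le 5\Gamma/\ell+1 .$$

Let $M_0=\exp(10\Gamma/\ell+2)$. By Markov's inequality, the set $\{c_y>M_0c\}$ has $c_y$-mass at most $1/2$. Translating this set by $-y$ splits $\sigma$ into two parts, $\sigma=\sigma_1+\sigma_2$, where $\sigma_2$ has mass at most $1/2$ and

$$\tau_y*\sigma_1\le M_0\,q*\sigma. \tag{10}$$

*Step 2.* Telescoping gives

$$\sigma^{*R}=\sum_{k=0}^{R-1}\sigma_1*\sigma_2^{*k}*\sigma^{*(R-1-k)}+\sigma_2^{*R}.$$

Convolve with $\tau_y$. By (10) and $\sigma_2\le\sigma$, each of the first $R$ terms is then at most $M_0\,q*\sigma^{*R}$. So $\tau_y*\sigma^{*R}$ has a part of mass at least $1-2^{-R}$ that is bounded by $RM_0\,q*\sigma^{*R}$.

Convolve this part with itself. We find that $\tau_{2y}*\sigma^{*2R}$ has a part of mass at least $1-2^{1-R}\ge1-\eta$ that is bounded by $M\,q*q*\sigma^{*2R}$.

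*Step 3.* For $a=(Y'+Y'')/2$, the law (9) becomes $q*q*\sigma^{*2R}*\pi_j$. Convolve the result of Step 2 with $\pi_j$, rescale by $1/\lambda_j$, and average over $j$. This gives a part $\mu'$ of $\mu_y$, of mass at least $1-\eta$, with $\mu'\le M\nu$. Hence $\mu'\le w_y\nu\le\mu_y$, and (i) follows.

For (ii), the law (9) has the uniform distribution on $\rho Q$ as a convolution factor. Translating that distribution by $2(y-y')$ changes the probability of any set by at most $nr/\rho=\eta$. This bound survives convolution, rescaling and averaging. □

Nothing has been assumed about $f$ so far. Now define

$$u(x)=\int\operatorname{sgn}\big(f(x')-f(x)\big)\,\mu(dx'),\qquad \Phi(y)=\int u\,d\mu_y .$$

Then $|u|\le1$, and $\int u\,d\mu=0$ by antisymmetry. The number $\Phi(y)$ is the gain in rank produced by a step toward $y$.

**LEMMA 4.** *Let $f\in\mathcal F_\varepsilon(\delta,\Lambda)$, $m=\lfloor1/(2\delta)\rfloor$ and $K\ge320\Lambda$. Then:*

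*(i) $\sum_yq(y)\Phi(y)\le\eta$;*

*(ii) if $\mu(B^*_\varepsilon)\le\eta$, then $\Phi(y^*)\ge17\eta$.*

*Proof.* (i) The measure $\sum_yq(y)\mu_y$ is the average of the laws of $X_1,\dots,X_J$, while $\mu$ is the average of the laws of $X_0,\dots,X_{J-1}$. Therefore

$$\sum_yq(y)\Phi(y)=\frac{\mathbb Eu(X_J)-\mathbb Eu(X_0)}{J}\le\eta .$$

(ii) All step lengths lie in $[1/(2m),1/(m+1)]\subset[\delta,2\delta]$. Let $L=\lceil\Lambda/\delta\rceil\le2\Lambda/\delta$. Since $m\ge1/(4\delta)$, we have $J\ge40L$, that is, $1/L\ge20\eta$. Partition $S$ into $C_0=B^*_\varepsilon$ and

$$C_k=\{x:\ \varepsilon e^{\gamma\delta(k-1)}<g(x)\le\varepsilon e^{\gamma\delta k}\},\qquad k=1,\dots,L.$$

Let $x^+=A^t_{y^*}(x)$ with $\delta\le t\le2\delta$. Then

$$u(x^+)-u(x)=\int\Big[\operatorname{sgn}\big(f(x')-f(x^+)\big)-\operatorname{sgn}\big(f(x')-f(x)\big)\Big]\mu(dx').$$

Suppose that $x\in C_k$ with $k\ge1$. By (2), $x^+$ is strictly better than every point of $C_k$, including $x$. The integrand is thus nonnegative, and

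$$u(x^+)-u(x)\ge\int_{C_k}\big[1-\operatorname{sgn}(f(x')-f(x))\big]\mu(dx').$$

The right side does not depend on $t$. By antisymmetry, its $\mu$-integral over $x\in C_k$ is $\mu(C_k)^2$.

If $x\in C_0$, then $x^+\in C_0$. The integrand vanishes outside $C_0$, so $u(x^+)-u(x)\ge-2\mu(C_0)$.

Summing these bounds, and using the Cauchy–Schwarz inequality and $\eta\le1/20$, we get

$$\Phi(y^*)\ge\sum_{k=1}^L\mu(C_k)^2-2\mu(C_0)^2\ge\frac{(1-\eta)^2}{L}-2\eta^2\ge17\eta. \qquad\square$$

We can now prove the main result.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $Q\subset S\subset\theta Q$, $0<\delta\le1/2$, $\Lambda\ge\max\{1,\log\theta\}$ and $0<\alpha\le 1/2$. For every $f\in\mathcal F_\varepsilon(\delta,\Lambda)$, Algorithm 1 with $m=\lfloor1/(2\delta)\rfloor$ and $K=\lceil320\Lambda\rceil$ returns a point of $B^*_\varepsilon$ with probability at least $1-\alpha$. It makes at most $\mathcal N\log(1/\alpha)$ evaluations, where*

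$$\mathcal N=\Big(\frac{n\Lambda}{\delta}\Big)^{C}\exp\Big(C\,n\delta\,\Lambda\log\frac\Lambda\delta\Big). \tag{11}$$

*Proof.* Call an iteration *regular* if one of the following holds:

(a) $\mu(B_\varepsilon^*)>\eta$, and some $\xi_k$ lies in $B^*_\varepsilon$;

(b) $\mu(B_\varepsilon^*)\le\eta$, and $|\widehat\Phi(y)-\Phi(y)|\le2\eta$ for every $y$ with $q(y)>0$.

Condition on the earlier iterations. If $\mu(B_\varepsilon^*)>\eta$, then (a) fails with probability at most $e^{-\eta N}\le\alpha/T$.

Otherwise, note that $\widehat\Phi(y)$ is a mean of $N$ independent variables in $[-M,M]$ with expectation $\int u\,w_y\,d\nu$. By Hoeffding's inequality [10], it differs from this expectation by more than $\eta$ with probability at most

$$2\exp\big(-N\eta^2/(2M^2)\big)\le\frac{\alpha}{T|P_0|}.$$

By Lemma 3(i) and a union bound, (b) fails with probability at most $\alpha/T$. Hence all executed iterations are regular with probability at least $1-\alpha$.

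Suppose that they are all regular and that no evaluated point lies in $B^*_\varepsilon$. Then (b) holds in every iteration. We derive a contradiction.

Choose $y^\circ\in P_0$ within distance $r$ of $y^*$. Lemmas 3(ii) and 4(ii) give $\Phi(y^\circ)\ge15\eta$. So whenever $y^\circ$ is charged, $\widehat\Phi(y^\circ)\ge13\eta$. Uncharged members are not removed. Thus $y^\circ$ is never removed, and all $T$ iterations are executed.

On the other hand, every charged member with $\Phi(y)\le7\eta$ is removed. Let $\omega$ be the total charge of these members. Since $\Phi\ge-1$, Lemma 4(i) gives

$$\eta\ge-\omega+7\eta(1-\omega),\qquad\text{so that}\qquad\omega\ge\frac{6\eta}{1+7\eta}\ge4\eta .$$

By Lemma 1, at least $\frac25\omega|P|\ge\eta|P|$ members are removed in each iteration. The final population has at most $|P_0|e^{-\eta T}<1$ members, which contradicts the survival of $y^\circ$.

The number of evaluations is at most $2NT$. We have $J=O(\Lambda/\delta)$ and $R=O(\log(\Lambda/\delta))$. Since $\ell\ge m/(2R)$,

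$$\frac\Gamma\ell\le\frac{6nKR}{m}=O\Big(n\delta\Lambda\log\frac\Lambda\delta\Big).$$

Together with (8) and the definitions of $M$, $N$ and $T$, this gives (11). □

For $\delta=1/(2n\Lambda)$ the bound (11) is polynomial in $n$ and $\Lambda$.

### 4.3. CONVERGENCE WITH PROBABILITY ONE

The parameters of the problem need not be known. Keep one copy of Algorithm 1 for each admissible pair $(m,K)$, with $\alpha=1/2$, and restart a copy whenever it ends. At each step, with probability $1/2$, evaluate a uniform point of $S$. Otherwise choose $(m,K)$ with probability proportional to $(mK)^{-2}$, and let that copy make one evaluation. Retain the best point found.

**COROLLARY 1.** *Let $f$ be measurable and bounded below, and let $B_\varepsilon^*$ have positive volume. The combined method reaches $B_\varepsilon^*$ with probability one. If $f\in\mathcal F_\varepsilon(\delta,\Lambda)$ with $\Lambda\ge\log\theta$, the expected number of evaluations until it does so is at most (11), with a larger absolute constant.*

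*Proof.* The uniform points give the first statement. For the second, the copy specified in Theorem 1 is chosen with probability at least $1/(6J^2)$ at each step. Its runs succeed independently, each with probability at least $1/2$. The expected number of steps is therefore $O(J^2\mathcal N)$. □

Under a two-sided growth condition, the accuracy disappears from the exponent.

**COROLLARY 2.** *Let $S$ be a box of diameter $d$ in the maximum norm. Suppose that*

$$a\|x-y^*\|_\infty^p\le g(x)\le b\|x-y^*\|_\infty^p\qquad (x\in S)$$

*with $a,p>0$, and that (2) holds with $\varepsilon=0$. Assume that $\delta$ and $\Lambda=\max\{1,\gamma^{-1}\log(4^pb/a)\}$ are known. Then a point within $2^{-k}d$ of $y^*$ can be found with probability at least $1-\alpha$, using at most $k\,\mathcal N\log(k/\alpha)$ evaluations.*

*Proof.* Suppose that $x\in S$ is within distance $s$ of $y^*$. The box $S'=\{x'\in S:\|x'-x\|_\infty\le s\}$ contains $y^*$, and $g\le b(2s)^p$ on $S'$. Apply Theorem 1 on $S'$ with $\varepsilon=a(s/2)^p$ and failure probability $\alpha/k$. A successful run returns a point within $s/2$ of $y^*$. Start with $s=d$ and repeat $k$ times. □

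### 4.4. A LOWER BOUND

Exponential dependence on $n\delta$ is unavoidable, even for perturbed convex quadratics and for methods that see exact function values.

**THEOREM 2.** *Let $S=Q$, $0<\delta\le1/2$, $0<\varepsilon<\delta/22$ and $\Lambda\ge2\log(2n/\varepsilon)$. A randomized method that returns an $\varepsilon$-optimal point with probability at least $1/2$ for every $f\in\mathcal F_\varepsilon(\delta,\Lambda)$ must make at least $\frac14e^{n\delta/44}-1$ evaluations in the worst case.*

*Proof.* Let $s^2=\delta/22$, and let $\|\cdot\|$ be the Euclidean norm. For a unit vector $y$, put

$$g_y(x)=\|x\|^2-(x\cdot y)^2+s^2(1-x\cdot y)^2,\qquad f_0(x)=\|x\|^2+s^2 .$$

The function $g_y$ is a convex quadratic with minimum value zero at $y$. Let $f_y=g_y$ on the cone $U_y=\{x:|x\cdot y|>s\|x\|\}$, and let $f_y=f_0$ elsewhere. Outside $U_y$,

$$|f_0-g_y|=\big|(1-s^2)(x\cdot y)^2+2s^2\,x\cdot y\big|\le s^2\|x\|^2+2s^3\|x\|\le2s^2f_0=\frac{\delta}{11}f_0 .$$

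Hence $|f_y-g_y|\le(\delta/10)g_y$ everywhere. Also $0\le f_y\le2n$ on $Q$, and $f_y(y)=0$. By Section 2.2, $f_y\in\mathcal F_\varepsilon(\delta,\Lambda)$. Since $f_0\ge s^2>\varepsilon$, every $\varepsilon$-optimal point of $f_y$ lies in $U_y$.

Let $y$ be uniform on the unit sphere. By the standard bound for spherical caps [1], a fixed point lies in $U_y$ with probability at most $2e^{-ns^2/2}=2e^{-n\delta/44}$.

Fix the random choices of a method with a budget of $k$ evaluations, and run it on $f_0$. Its queries and its output do not depend on $y$. If none of them lies in $U_y$, then its run on $f_y$ is identical, and it fails. Averaged over $y$ and the random choices, the probability of success is therefore at most $2(k+1)e^{-n\delta/44}$. □

Take $\delta=n^{-a}$ with $0<a<1$, $\varepsilon=n^{-c}$ with fixed $c>a$, and $\Lambda=2\log(2n/\varepsilon)$. Theorems 1 and 2 place the optimal number of evaluations on the cube between $\exp(\Omega(n^{1-a}))$ and $\exp(O(n^{1-a}\log^2n))$. The same bounds hold for the subclass of approximately star-convex functions (3) with range at most $2n$.

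### 4.5. COMPUTATIONAL CONSIDERATIONS

Theorem 1 counts evaluations of $f$, and Algorithm 1 is not proposed for practical use. Its population is exponentially large. The charges and the weights $w_y$ are assumed to be computed exactly, and the constants have not been optimized. In their narrower settings, the methods of [2] and [11] run in polynomial time, which ours does not.

## 5. Conclusion

We have studied global optimization when attraction steps of relative length about $\delta$ toward one unknown point are known to help. Without convexity or continuity, this assumption reduces the number of evaluations to a quantity exponential in $n\delta$, up to logarithmic factors in the exponent. No method can improve the exponent $n\delta$. The upper bound holds on every convex body and uses only comparisons. It needs no rank assumption on the population, and it can be combined with convergence with probability one for general measurable objectives.

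Two questions are not settled here. The first is whether the factor $\Lambda\log(\Lambda/\delta)$ between the two exponents can be removed. The second is whether the total computational work can be reduced to the order of the number of evaluations when $n\delta$ is large.
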